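# A Short Proof of Corrected Bounds on Sparse Controllability of Network Opinion in Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opinions on an Erdős–Rényi graph with $N$ vertices evolve by averaging with positive rank-one weights. At each step an outside agent may perturb one of several prescribed groups of $s$ vertices, which together cover the graph. Joseph, Nettasinghe, Krishnamurthy and Varshney stated lower bounds on the probability that the agent can reach every opinion vector. We show that these bounds fail in parts of the stated ranges of the edge probability $p$, and we give a short, self-contained proof of corrected bounds for undirected and directed graphs. For fixed $s$ and $pN\to\infty$, this recovers the original bounds, up to constants, wherever in their stated ranges they are true. The main step shows that an adjacency matrix of order $n$ is singular with probability at most $C\exp(-c(n\min\{p,1-p\}-\log n))$.

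**Key words.** Opinion dynamics, sparse controllability, Erdős–Rényi graph, singularity probability

## 1. Introduction

An agent wishes to move the opinions of $N$ people to a target, but can address only a few of them at a time. In the model of [1], the opinion vector evolves as

$$x_k=\bar A x_{k-1}+u_k,\qquad k=1,2,\dots \tag{1.1}$$

Here $\bar A$ is the row-normalized weighted adjacency matrix of an Erdős–Rényi graph with edge probability $p$. Each input $u_k$ is supported in a member of a family $\mathcal U$ of $s$-element sets.

*How likely is it that every target can be reached?* The main results of [1], Theorems 4.1 and 5.1, bound this probability from below. They are false on parts of their stated ranges, so they cannot be proved as printed. The correct bounds depend on

$$p_*=\min\{p,1-p\},\qquad \Delta_n=np_*-\log n .$$

**Theorem 1.1** (Informal summary). *Suppose that the weights are positive and of rank one, and that $\mathcal U$ covers all vertices. For both undirected and directed graphs:*

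*(a) The bounds of [1] hold for all $0<p<1$ once their exponential error terms are replaced by $Ce^{-c\Delta_n}$, where $N-s\le n\le N$ and $C,c>0$ are absolute.*

*(b) If $s$ is fixed, $pN\to\infty$ and $p\le 1-1/N$, then the original bounds are true, with some constants, exactly when they follow from (a).*

Two consequences are worth noting.

- For undirected graphs with $2\log n/n\le p\le 1/2$, the error term improves from $C\exp(-c(pn)^{1/32})$ to $C\exp(-cpn)$.
- The original bounds fail for two elementary reasons: isolated vertices when $p$ is small, and repeated rows when $p$ is close to $1$.

The difficulty lies in bounding the probability that an adjacency matrix is singular. We use a union bound modulo $2$, a comparison with lazy random vectors, and a count of possible kernels. The comparison (Lemma C.2) is the main simplification. It follows in a few lines from $\sin^2 2x\le 4\sin^2x$. Each application gains a factor exponentially small in $n$, so the count of kernels can afford to lose $C^n$. No nets, operator norm estimates, least common denominators or Littlewood–Offord theorems are needed.

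### 1.1. Related work

The rank test for sparse controllability is due to Joseph and Murthy [2] and was extended to general support families in [1]. We follow [1] in splitting according to the set of zero rows. For invertibility, [1] relies on the geometric results of Luh and Vu [3] and of Basak and Rudelson [4]. Basak and Rudelson [5] also established the sharp transition at $np=\log n$, with an error polynomial in $1/(np)$. Wei [6] obtained a stretched-exponential bound for centered sparse symmetric matrices with $p\ge n^{-c}$.

Short proofs exist for parts of the problem. Ferber, Kwan and Sauermann [7] show that sparse matrices with independent entries are singular with probability $o(1)$. Lemma C.1 is their parity argument. Hunter, Kwan and Sauermann [8] obtain an exponential bound for independent entries and fixed $p$ from Kesten's inequality. Campos, Jenssen, Michelen and Sahasrabudhe [9] obtain a stretched-exponential bound for symmetric sign matrices from an inverse Littlewood–Offord theorem. Their exponential bound [10] is much longer.

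Replacing rows by lazy ones is the method of Kahn, Komlós and Szemerédi [11], as simplified by Tao and Vu [12]. It rests on a comparison inequality in the style of Halász. Hunter, Kwan, Sauermann and Sawhney [13] extended that inequality to subspaces in order to bound large coranks, and Corollary C.4 follows their scheme. Decoupling for symmetric matrices comes from Costello, Tao and Vu [14].

The closest work is by Liang, Yu and Yu [15], who prove an exponential bound for undirected graphs with fixed $p$. We take three ideas from them:

- counting kernels by sampled rows, as in Lemma C.3(b);
- conditioning on an invertible principal block;
- comparing the remaining entries with an independent block and its transpose, a device also used in [10].

Their proof invokes a corank theorem of Polavarapu [16], which in turn uses [8], and it treats coranks one, two and at least three separately. Here Lemma C.2 removes these external inputs and makes the argument uniform in $p$, and a single decoupling step covers all coranks.

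**Organization.** Section 2 defines the model and Section 3 states the rank results. Sections 4 and 5 give the corrected bounds, and Section 6 compares them with the original ones. All proofs are in the appendices.

**Notation.** Unless stated otherwise, $C,c>0$ are absolute constants that may change between occurrences.

| Symbol | Meaning |
|---|---|
| $[n]$, $x_+$ | $\{1,\dots,n\}$, $\max\{x,0\}$ |
| $R_i$, $R_I$ | row $i$ of $R$, the rows indexed by $I$ |
| $R_{IJ}$ | submatrix with rows $I$ and columns $J$ |
| $\mathbb R^S$ | vectors in $\mathbb R^N$ supported in $S$ |
| $\equiv$ | entrywise congruence modulo $2$ |

## 2. Model of the Opinion Dynamics

### 2.1. Graph model

Let $0<p<1$, and let $A\in\{0,1\}^{N\times N}$ have zero diagonal. In the *undirected* model, $A$ is symmetric with independent Bernoulli$(p)$ entries above the diagonal. In the *directed* model, all off-diagonal entries are independent Bernoulli$(p)$.

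Given positive weights $\omega_1,\dots,\omega_N$, we obtain $\bar A$ from $(\omega_iA_{ij}\omega_j)$ by scaling each nonzero row to have sum $1$. Zero rows stay zero. Thus

$$\bar A=D_1AD_2\quad\text{with $D_1,D_2$ diagonal and invertible.} \tag{2.1}$$

We use only (2.1), so the weights may be random, as they are in [1].

### 2.2. Input model

Let $1\le s<N$, and let $\mathcal U$ be a family of $s$-subsets of $[N]$ whose union is $[N]$. An input is *admissible* if it lies in $\mathbb R^S$ for some $S\in\mathcal U$. The system (1.1) is *controllable* if every state can be reached from every state by finitely many admissible inputs. As in [1], put

$$Q(i,\mathcal U)=\bigl|\{I:\ |I|=i,\ I\subseteq S\text{ for some }S\in\mathcal U\}\bigr|.$$

## 3. Rank Results for Sparse Controllability

We need only the following part of the test in [1, 2], and we prove it directly.

**Lemma 3.1** (Rank test). *In the setting of Section 2, the system is controllable if $A\mathbb R^N+\mathbb R^S=\mathbb R^N$ for some $S\in\mathcal U$. It is not controllable if $\operatorname{rank}A<N-s$.*

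*Proof.* See Appendix A.

**Theorem 3.2** (Singularity probability). *There are absolute constants $C,c>0$ such that, for all $n\ge1$ and $0<p<1$, the adjacency matrix of order $n$ in either model is singular with probability at most $Ce^{-c\Delta_n}$.*

*Proof.* See Appendix C.

## 4. Sparse Controllability in Undirected Graphs

The $i$th term of the next bound accounts for graphs with exactly $i$ isolated vertices, all lying in one member of $\mathcal U$.

**Theorem 4.1** (Undirected graphs). *In the undirected setting of Section 2, the system (1.1) is controllable with probability at least*

$$\sum_{i=0}^sQ(i,\mathcal U)\,(1-p)^{i(2N-i-1)/2}\,\bigl[1-Ce^{-c\Delta_{N-i}}\bigr]_+ . \tag{4.1}$$

*Proof.* See Appendix B.

## 5. Sparse Controllability in Directed Graphs

For directed graphs, only the probability that $i$ given rows vanish changes.

**Theorem 5.1** (Directed graphs). *In the directed setting of Section 2, the system (1.1) is controllable with probability at least*

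$$\sum_{i=0}^sQ(i,\mathcal U)\,(1-p)^{i(N-1)}\,\bigl[1-Ce^{-c\Delta_{N-i}}\bigr]_+ . \tag{5.1}$$

*Proof.* See Appendix B.

## 6. Range of Validity of the Original Bounds

The bounds in [1] are (4.1) and (5.1) with the last factor replaced by

$$1-C\exp\bigl(-c\,(p(N-i))^{\alpha}\bigr). \tag{6.1}$$

For undirected graphs they are claimed with $\alpha=1/32$ whenever $p_*\ge 1/(N-s)$. For directed graphs they are claimed with $\alpha=1$ and $C=1$ whenever $p_*$ exceeds a large constant times $\log(N-s)/(N-s)$. The condition actually needed is

$$\Delta_n\ge\varepsilon\,(pn)^\alpha\qquad\text{for }N-s\le n\le N. \tag{6.2}$$

**Proposition 6.1.** *Fix $0<\alpha\le1$ and either model of Section 2.*

*(a) If (6.2) holds with $\varepsilon>0$, then the bound with factor (6.1) holds, with $C$ absolute and $c$ depending on $\varepsilon$. One may take $C=1$ when $N-s$ is large in terms of $\varepsilon$ and $\alpha$.*

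*(b) Fix $s$, and let $N\to\infty$ with $pN\to\infty$ and $p\le1-1/N$. If the bound with factor (6.1) holds with fixed $C,c>0$, then (6.2) holds for some $\varepsilon>0$ and all large $N$.*

*Proof.* See Appendix D.

Part (b) gives counterexamples for every fixed $s$. The original undirected bound fails at $p=\log N/N$, and both original bounds fail at $p=1-(\log N)^2/N$.

Part (a) covers the following ranges. Fix $0<\eta\le1/2$ and let $N-s$ be large. Then (6.2) holds with $\varepsilon=\eta/2$ whenever

$$(1+\eta)\frac{\log(N-s)}{N-s}\le p\le1-\eta .$$

For $\alpha=1/32$, the upper limit can be raised to $1-(N-s)^{-31/32}$.

Finally, if $s\le N-2$, then $\Delta_n\ge np_*/2$ throughout the range claimed for directed graphs, and $np_*$ is large there. On that whole range, both models therefore satisfy the bound with factor $1-e^{-cp_*(N-i)}$.

## 7. Conclusion

One elementary singularity estimate gives corrected controllability bounds for both graph models. For fixed $s$ and $pN\to\infty$, it also identifies the part of the stated ranges on which the bounds of [1] hold. Theorems 4.1 and 5.1 allow $s$ to grow with $N$, but we do not claim that they are sharp in that regime.

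## Appendix A. Proof of Lemma 3.1

Put $M=\bar A$. By (2.1), both hypotheses pass from $A$ to $M$. Every state after time $0$ lies in one of the finitely many subspaces $M\mathbb R^N+\mathbb R^S$. If $\operatorname{rank}M<N-s$, these are proper and cannot cover $\mathbb R^N$.

Now suppose that $\mathbb R^N=\mathbb R^S+M\mathbb R^N$. Iterating gives

$$\mathbb R^N=\sum_{k=0}^{N-1}M^k\mathbb R^S+M^N\mathbb R^N. \tag{A.1}$$

The space $H_j=\operatorname{span}\{M^ke_j:0\le k<N\}$ is $M$-invariant. The chain $H_j\supseteq MH_j\supseteq\cdots$ stabilizes within $N$ steps, so

$$M^Ne_j\in M^{jN}H_j=\operatorname{span}\{M^ke_j:jN\le k<(j+1)N\}. \tag{A.2}$$

Let $T=N(N+1)$. Take $u_{T-k}\in\mathbb R^S$ for $0\le k<N$, and $u_{T-k}\in\mathbb Re_j$ for $jN\le k<(j+1)N$ and $j\in[N]$. These inputs are admissible because $\mathcal U$ covers $[N]$. By (A.1) and (A.2), the vector $x_T-M^Tx_0=\sum_{k<T}M^ku_{T-k}$ can take any value. ∎

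## Appendix B. Proof of Theorems 4.1 and 5.1

Let $I$ be a subset of a member of $\mathcal U$, with $|I|=i$. Consider the event that $A_I=0$ and $A_{I^cI^c}$ is nonsingular. On this event $A\mathbb R^N=\mathbb R^{I^c}$, so the system is controllable by Lemma 3.1. Also, $I$ is then exactly the set of zero rows, so different sets $I$ give disjoint events.

The condition $A_I=0$ fixes $i(2N-i-1)/2$ independent entries in the undirected model and $i(N-1)$ in the directed model. The block $A_{I^cI^c}$ is independent of those entries and is an adjacency matrix of order $N-i$. Apply Theorem 3.2 to it and sum over $I$. ∎

## Appendix C. Proof of Theorem 3.2

We divide the possible kernels into two classes. A *thin* kernel is rarely orthogonal to a new random row. The *thick* kernels are few enough for a union bound, once a small fraction of the rows has been revealed.

All subspaces in this appendix are rational. Write $\Delta=\Delta_n$ and $d=np_*$. By enlarging $C$, we may assume that $\Delta$, and hence $d$ and $n$, exceed a large constant. Set

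$$m=\lfloor n/120\rfloor,\qquad t=2p(1-p)\,5^{-49},\qquad\beta=e^{-tm/4}.$$

Then $tm\ge cd$, and in particular $tm\ge12$.

### C.1. Toolbox

Call a vector in $\mathbb Z^n$ *light* if it has between $1$ and $n/20$ odd entries, and *heavy* if it has more. Every nonzero rational vector has a multiple that is light or heavy.

**Lemma C.1** (Parity). *Fix $b\in\mathbb Z^n$. In either model of order $n$, the probability that $Av\equiv b$ for some light $v$ is at most $3e^{-\Delta/3}$.*

*Proof.* The congruence depends only on the set $U$ of odd coordinates of $v$. Put $u=|U|$ and $x=p_*u$. In both models, the sums $\sum_{j\in U}A_{ij}$ with $i\notin U$ are independent. Each has a prescribed parity with probability at most

$$\tfrac12\bigl(1+(1-2p_*)^u\bigr)\le\tfrac12(1+e^{-2x})=e^{-x}\cosh x\le e^{-x+x^2/2}.$$

We take a union bound over $U$. The sets with $x>1$ contribute at most $(20e)^{n/20}(3/5)^{19n/20}\le e^{-n/4}$.

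For $x\le1$, the sets of size $u$ contribute at most

$$(en/u)^ue^{-(n-u)(x-x^2/2)}\le e^{u\varphi(u)},\qquad\varphi(u)=2+\log(n/u)-d+dp_*u/2 .$$

Since $\Delta_+\le n/2$, we have

$$np_*^2\le(\Delta_++\log n)^2/n\le\Delta_++2. \tag{C.1}$$

Hence $\varphi(1)\le3-\Delta/2$, while $\varphi(1/p_*)=2+\log d-d/2$. Both are at most $-\Delta/3$. By convexity, $\varphi\le-\Delta/3$ on $[1,1/p_*]$. Summing over $u$ finishes the proof. ∎

A *$\tau$-lazy* variable is the difference of two independent Poisson variables of mean $\tau/4$. Its characteristic function at $2\pi x$ is $\exp(-\tau\sin^2\pi x)$. A $\tau$-lazy vector or matrix has independent $\tau$-lazy entries.

**Lemma C.2** (Doubling). *Let $L$ be an integer matrix. For a $\tau$-lazy vector $y$, put $g(\tau)=\mathbb P\{Ly=0\}$ and $\gamma(\tau)=\mathbb P\{Ly\equiv0\}$. Then*

$$g(5^k\tau)\le\gamma(\tau)^k\,g(\tau)\qquad(k=1,2,\dots).$$

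*Moreover, if $\xi$ has independent Bernoulli$(p)$ entries, then $\mathbb P\{L\xi=z\}\le g(2p(1-p))$ for every $z$.*

*Proof.* Let $L$ have $h$ rows, and put $F(\theta)=\sum_j\sin^2\bigl(\pi(L^{\mathsf T}\theta)_j\bigr)$. Fourier inversion gives, for every $z$,

$$\mathbb P\{Ly=z\}\le\int_{[0,1]^h}e^{-\tau F(\theta)}\,d\theta=g(\tau).$$

The Bernoulli bound follows in the same way, because

$$|1-p+pe^{2\pi ix}|=\bigl(1-4p(1-p)\sin^2\pi x\bigr)^{1/2}\le e^{-2p(1-p)\sin^2\pi x}.$$

Let $y'$ be an independent copy of $y$. Since $F(2\theta)\le4F(\theta)$,

$$g(5\tau)\le\int_{[0,1]^h}e^{-\tau F(2\theta)}e^{-\tau F(\theta)}\,d\theta=\mathbb P\{2Ly+Ly'=0\}\le\gamma(\tau)g(\tau).$$

In the last step, $Ly'$ must be even, and it then prescribes $Ly$. Finally, $\gamma(\tau)$ is the average of $e^{-\tau F}$ over $\{0,\frac12\}^h$. It is therefore nonincreasing in $\tau$, and we can iterate. ∎

For a subspace $V\subseteq\mathbb Q^\ell$, let $L_V$ be a matrix whose rows form a basis of the lattice $V\cap\mathbb Z^\ell$. Define

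$$\rho(V)=\mathbb P\{y\perp V\},\qquad y\text{ a $t$-lazy vector}.$$

The rows of $L_V$ are independent modulo $2$, because half of an even vector in the lattice is again in the lattice. Choose $\dim V$ columns that are independent modulo $2$, and condition on the other coordinates of $y$. This gives Odlyzko's bound [17] in the form

$$\rho(V)\le\mathbb P\{L_Vy\equiv0\}\le\Bigl(\frac{1+e^{-t}}2\Bigr)^{\dim V}\le e^{-(t/3)\dim V}. \tag{C.2}$$

Also, if an integer vector $v$ has at least $m$ odd entries and $y$ is $\tau$-lazy with $\tau\ge t$, then

$$\mathbb P\{y\cdot v\equiv0\}\le\tfrac12(1+e^{-tm})\le\tfrac23. \tag{C.3}$$

Next we count kernels. Fix integers $\ell>a\ge m$, put $r=\ell-a$, and let $Y$ be a $t$-lazy $r\times\ell$ matrix. Call $V\subseteq\mathbb Q^\ell$ *thick* if $\rho(V)\ge e^{-ta/4}$, and *thin* otherwise. Say that $V$ is *pinned* in a subspace $W$ if $V$ is thick and

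$$\mathbb P\{W\cap\ker Y=V\}\ge4^{-\ell}\rho(V)^r. \tag{C.4}$$

In that case $V$ is also pinned in every subspace between $V$ and $W$.

**Lemma C.3** (Counting thick kernels).

*(a) If an $\ell\times\ell$ matrix $R$ has a thick kernel, then that kernel is pinned in $\ker R_I$ for some $I$ with $|I|=a$.*

*(b) At most $8^\ell e^{(ta/4)\dim W}$ subspaces are pinned in $W$.*

*(c) Let $R$ be a random $\ell\times\ell$ integer matrix with independent rows. Let $\mathcal V$ be a family of thick subspaces such that $\mathbb P\{R_i\perp V\}\le\kappa\rho(V)$ for all $i$ and all $V\in\mathcal V$. Then $\mathbb P\{\ker R\in\mathcal V\}\le8^\ell\kappa^{\ell-a}$.*

*Proof.* (a) Let $V=\ker R$. Condition on all rows of $Y$ being orthogonal to $V$, an event of probability $\rho(V)^r$. The rows remain independent. The span of the rows preceding a given row has codimension greater than $a$. By (C.2), the row falls in that span with conditional probability at most $e^{-ta/3}/\rho(V)\le e^{-ta/12}\le1/2$.

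So $\dim\ker Y=a$ with conditional probability at least $2^{-r}$. In that case $\ker R_I\cap\ker Y=V$ for some set $I$ of $a$ rows. There are at most $2^\ell$ sets $I$, so (C.4) holds for one of them.

(b) Put $u=\min\{r,\dim W\}$. If $W\cap\ker Y=V$, then some $u$ rows of $Y$ already cut $W$ down to $V$, and the other rows are orthogonal to $V$. For pinned $V$ this gives

$$4^{-\ell}\rho(V)^r\le2^\ell\,\mathbb P\{W\cap\ker Y_{[u]}=V\}\,\rho(V)^{r-u}.$$

The events on the right are disjoint for different $V$, and each has probability at least $8^{-\ell}e^{-tau/4}$.

(c) The events in (C.4) are disjoint, so $\sum\rho(V)^r\le4^\ell$, where the sum is over the subspaces pinned in $W$. Fix $I$ with $|I|=a$ and condition on $R_I$. The probability that the other $r$ rows are all orthogonal to some $V\in\mathcal V$ pinned in $\ker R_I$ is at most $4^\ell\kappa^r$. Sum over $I$ and use (a). ∎

**Corollary C.4** (Corank of a lazy matrix). *If $Z$ is a $5t$-lazy $\ell\times\ell$ matrix and $\ell\ge4m$, then $\mathbb E\,\beta^{-2\dim\ker Z}\le32^\ell$.*

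*Proof.* Take $a=2m$, so that the threshold for thickness is $\beta^2$. If $\dim V=h$, then Lemma C.2 and (C.2) give $\mathbb P\{Z_i\perp V\}\le e^{-th/3}\rho(V)$. By Lemma C.3(c), the kernel of $Z$ is thick and of dimension $h$ with probability at most

$$8^\ell e^{-th(\ell-2m)/3}\le8^\ell\beta^{2h}.$$

If the kernel is thin and of dimension $h$, then some $\ell-h$ rows determine it and the other $h$ rows are orthogonal to it. This has probability at most $2^\ell\beta^{2h}$. Hence the expectation is at most $2(\ell+1)8^\ell\le32^\ell$. ∎

From now on, *thick* and *pinned* refer to dimension $n$ and $a=m$. Thus $V$ is thick when $\rho(V)\ge\beta$.

### C.2. Directed graphs

Replace the diagonal zero in row $A_i$ by an independent Bernoulli$(p)$ variable, which takes its likelier value with probability at least $1/2$. Calling the new row $\xi$, we get from Lemma C.2 that

$$\mathbb P\{A_i\perp V\}\le2\max_z\mathbb P\{L_V\xi=z\}\le2\gamma(t)^{49}\rho(V), \tag{C.5}$$

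where $\gamma$ refers to $L_V$.

By Lemma C.1, outside an event of probability $6e^{-\Delta/3}$, neither $A$ nor $A^{\mathsf T}$ has a light kernel vector. If $A$ is singular, both then have heavy kernel vectors. There are two cases.

*The kernel of $A$ is thick.* For subspaces containing a heavy vector, (C.3) gives $\gamma(t)\le2/3$. By (C.5) and Lemma C.3(c), this case has probability at most $8^n\bigl(2(2/3)^{49}\bigr)^{n-m}\le e^{-n}$.

*The kernel of $A$ is thin.* Since $A^{\mathsf T}$ has a heavy kernel vector, more than $n/20$ rows of $A$ lie in the span of the other rows. For each such row $i$, the kernel of the other rows is thin and is orthogonal to $A_i$. For fixed $i$, this has probability at most $2\beta$ by (C.5). Markov's inequality bounds this case by $40\beta$.

The total is $6e^{-\Delta/3}+e^{-n}+40\beta\le Ce^{-c\Delta}$. ∎

### C.3. Undirected graphs

We first exclude thick solution spaces, following the block comparison of [15].

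**Lemma C.5.** *Let $B$ be an undirected adjacency matrix of order $n$, and fix a nonzero $b\in\{-1,0,1\}^n$. The space $V_b=\{w:Bw\in\mathbb Qb\}$ is thick with probability at most $6e^{-\Delta/3}+e^{-n}$.*

*Proof.* We may assume $b_1=1$. Then $V_b=\ker R$ for $R=B-bB_1$. The first row of $R$ is zero, so $V_b\ne\{0\}$.

*Step 1: a few rows pin $V_b$.* By Lemma C.1, outside an event of probability $6e^{-\Delta/3}$, no light $v$ has $Bv\equiv0$ or $Bv\equiv b$. Suppose that this holds and that $V_b$ is thick. Integer vectors $v\in V_b$ satisfy $Bv=(B_1v)b$, so none is light. Hence $V_b$ contains a heavy vector.

By Lemma C.3(a), $V_b$ is pinned in $\ker R_K$ for some $K\ni1$ with $|K|\le m+1$. We enlarge $K$ until $B_{KK}$ is invertible.

Suppose that $B_{KK}u=0$ with $u\ne0$, and extend $u$ by zeros. While $|K|\le n/20$, the vector $u$ has a light multiple, so $(Bu)_j\ne0$ for some $j\notin K$. Add $j$ to $K$. Pairing with $u$ shows that every kernel vector of the enlarged block vanishes at $j$. The new kernel is thus a subspace of the old one, and it omits $u$. The process stops within $m+1$ steps, with $|K|\le2m+2\le n/20$. The space $V_b$ is still pinned in $\ker R_K$.

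Now fix any $K\ni1$ with $|K|\le2m+2$, and condition only on the rows $B_K$, assuming that $B_{KK}$ is invertible. This determines $W=\ker R_K$. Let $\mathcal V$ be the family of subspaces that are pinned in $W$ and contain a heavy vector. There are at most $2^n$ sets $K$, so it suffices to prove

$$\mathbb P\{V_b\in\mathcal V\mid B_K\}\le(2e)^{-n}. \tag{C.6}$$

*Step 2: the probability of one candidate.* Fix disjoint sets $J,J'\subseteq K^c$ of size $\ell=\lfloor(n-|K|)/2\rfloor$. Then $4m\le n/3\le\ell\le n/2$. The block $D=B_{JJ'}$ has independent Bernoulli$(p)$ entries. Let $Z$ be a $5t$-lazy matrix of the same shape, and put

$$W_Z=\{w\in W:\ Zw_{J'}=0,\ Z^{\mathsf T}w_J=0\}.$$

Fix $V\in\mathcal V$, and condition further on the entries outside $D$ and its mirror image. The event $V_b=V$ then prescribes $Dv_{J'}$ and $D^{\mathsf T}v_J$ for every row $v$ of $L_V$. This is an integer linear system in the entries of $D$. The matrix $Z$ solves the corresponding homogeneous system exactly when $V\subseteq W_Z$.

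A heavy vector $v\in V$ has more than $6m$ odd entries, of which at most $2m+3$ lie outside $J\cup J'$. So at least $m$ lie in $J'$, or at least $m$ lie in $J$. Apply (C.3) to the rows of $Z$ in the first case and to its columns in the second. The homogeneous system then holds modulo $2$ with probability at most $(2/3)^\ell$. Lemma C.2, with $\tau=5t$ and $k=48$, gives

$$\mathbb P\{V_b=V\mid B_K\}\le(2/3)^{16n}\,\mathbb P\{V\subseteq W_Z\}. \tag{C.7}$$

*Step 3: summing over the candidates.* Since $B_{KK}$ is invertible, a vector $w\in W$ is determined by $w_{K^c}$ and the scalar $B_1w$. At most one index of $K^c$ lies outside $J\cup J'$. Hence

$$\dim W_Z\le2\dim\ker Z+2 .$$

Every $V\in\mathcal V$ contained in $W_Z$ is pinned in $W_Z$. Lemma C.3(b), Corollary C.4 and $\beta^{-2}\le2^n$ give

$$\sum_{V\in\mathcal V}\mathbb P\{V\subseteq W_Z\}\le8^n\,\mathbb E\,\beta^{-\dim W_Z}\le8^n\beta^{-2}32^\ell\le100^n .$$

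Together with (C.7), this proves (C.6), because $100\,(2/3)^{16}<1/(2e)$. ∎

We now complete the proof of Theorem 3.2. Since $|\Delta_{n+1}-\Delta|\le1$, it suffices to treat the matrix of order $n+1$,

$$A=\begin{pmatrix}B&x\\x^{\mathsf T}&0\end{pmatrix}.$$

Let $\mathcal E$ be the event that $A$ has a kernel vector with nonzero last entry. Equivalently, $Bv=x$ and $x\cdot v=0$ for some $v$. A heavy kernel vector is nonzero in more than a twentieth of its coordinates. Lemma C.1, symmetry among the vertices and Markov's inequality therefore give

$$\mathbb P\{A\text{ is singular}\}\le Ce^{-\Delta/3}+20\,\mathbb P\{\mathcal E\}. \tag{C.8}$$

Fix a set $G\subseteq[n]$ of size $\lfloor m/4\rfloor$. Obtain $x'$ from $x$ by resampling the coordinates in $G$, and let $\mathcal E'$ be the event $\mathcal E$ with $x'$ in place of $x$. Conditioning on $(B,x_{G^c})$ and applying Cauchy–Schwarz gives $\mathbb P\{\mathcal E\}^2\le\mathbb P\{\mathcal E\cap\mathcal E'\}$.

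Put $b=x-x'$. Then $\mathbb P\{b=0\}=(1-2p(1-p))^{|G|}\le e^{-cd}$. Condition on values of $x_G,x'_G$ with $b\ne0$. Suppose that $\mathcal E$ and $\mathcal E'$ hold, with witnesses $v$ and $v'$. If $Bw=\lambda b$, then

$$(x+x')\cdot w=(v+v')\cdot Bw=\lambda\,(v+v')\cdot(x-x')=0,$$

because $v\cdot x=v'\cdot x'=0$ and $v\cdot x'=v^{\mathsf T}Bv'=v'\cdot x$. Thus $x+x'\perp V_b$.

The space $V_b$ is independent of $x_{G^c}$. Given $B$, the condition $x+x'\perp V_b$ is a linear system in $x_{G^c}$, whose matrix consists of the columns of $L_{V_b}$ outside $G$. If $V_b$ is thin, Lemma C.2 bounds its probability by

$$\mathbb P\{y\perp V_b\mid y_G=0\}\le\rho(V_b)\,e^{t|G|/2}\le e^{-tm/8}.$$

Here $y$ is $t$-lazy, so each of its entries vanishes with probability at least $e^{-t/2}$. Lemma C.5 handles thick $V_b$. Altogether,

$$\mathbb P\{\mathcal E\}^2\le e^{-cd}+e^{-tm/8}+6e^{-\Delta/3}+e^{-n}\le Ce^{-c\Delta}.$$

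Substituting in (C.8) proves the theorem. ∎

## Appendix D. Proof of Proposition 6.1

(a) Substitute (6.2) into Theorems 4.1 and 5.1. Condition (6.2) also forces $pn\ge\log n$. For large $N-s$, the constant $C$ can therefore be absorbed by halving $c$.

(b) Let $f$ be the probability that the system is not controllable, and write $\Delta=\Delta_N$. For large $N$ all factors (6.1) are nonnegative. Keeping only the term $i=0$ in the assumed bound gives

$$f\le C\exp(-c(pN)^\alpha). \tag{D.1}$$

We bound $f$ from below using the second part of Lemma 3.1. The constants $c_s,C_s>0$ depend only on $s$.

*Case $p\le1/2$.* Take $s+1$ disjoint groups of $\lfloor N/(s+1)\rfloor$ rows. If each group contains a zero row, the system is not controllable. By (C.1), which holds for every $p$, the number $X$ of zero rows in one group has mean

$$\mu\ge c_sNe^{-pN-p^2N}\ge c_se^{-2\Delta_+-2}.$$

In both models $\mathbb EX^2\le\mu+2\mu^2$, so $\mathbb P\{X>0\}\ge\min\{\mu,1\}/3$. Harris's inequality [18] states that decreasing events in independent Bernoulli variables are positively correlated. Applying it to the $s+1$ groups gives

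$$f\ge\exp\bigl(-C_s(\Delta_++1)\bigr).$$

*Case $1/2<p\le1-1/N$.* Suppose that the first $s+2$ rows are zero in the first $s+2$ columns and one in all others. These rows coincide, so $\operatorname{rank}A<N-s$. Hence

$$f\ge(1-p)^{(s+2)^2}p^{(s+2)N}\ge\exp\bigl(-C_s(\Delta_++\log N)\bigr).$$

In this case $\log N=o((pN)^\alpha)$.

In either case, comparison with (D.1) gives $\Delta\ge2\varepsilon(pN)^\alpha$ for some $\varepsilon>0$ and all large $N$. Since $|\Delta_n-\Delta|\le s$ for $N-s\le n\le N$, condition (6.2) follows. ∎
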